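\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}

\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}[pro]{Lemma}
\newtheorem{thm}[pro]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[pro]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lin}{Lin}

\title[Approximate normality of the contaminated sample mean]
{An elementary proof of the approximate normality of the contaminated sample mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the inflated variance model, an observation is occasionally drawn from a dilated copy of the target distribution, and this can destroy the asymptotic normality of the sample mean. Berckmoes and Molenberghs (2015) proved that the Kolmogorov distance from the standardized sample mean to the normal law is nevertheless asymptotically at most $L/(1+L)$, where $L$ is the average variance contributed by the contamination. Their proof rests on an approximate central limit theorem obtained by Stein's method. We give a short proof which needs only the central limit theorem for identically distributed variables, Taylor's formula, and Markov's inequality. It yields the smaller bound $\min\{L,3\}/4$. As a complement, we show that the argument also proves the approximate central limit theorem itself, without Feller's condition.
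\end{abstract}

\maketitle

\section{Introduction}

Consider independent observations $X_1,\ldots,X_n$ of a distribution with mean $\mu$ and variance $1$, and imagine that, with probability $p_k$, the deviation of $X_k$ from $\mu$ is multiplied by a factor $\sigma_k \geq 1$. This is the inflated variance model (Titterington, Smith, and Makov 1985). If the factors are large enough, then even very rare contamination prevents the standardized sample mean from converging to the standard normal law.

The main theorem of Berckmoes and Molenberghs (2015, Theorem 4.10) limits the damage. If the averages of the $p_k$ tend to $0$, the averages of the $p_k\sigma_k^2$ tend to $L$, and Feller's condition holds, then the Kolmogorov distance to the standard normal law has superior limit at most $L/(1+L)$.

The only proof known to us verifies Feller's condition, estimates the Lindeberg index, and then applies the approximate central limit theorem of Berckmoes, Lowen, and Van Casteren (2013); see also Berckmoes and Molenberghs (2016). Most of the work lies in that theorem. It requires a reduction to smooth test functions, bounds on two derivatives of the solution of Stein's equation, and a leave-one-out expansion. One can instead start from the inequality of Osipov (1966) and Feller (1968), but this loses a constant factor, which is $4.1$ in Chen and Shao (2001) and about $1.87$ in Korolev and Dorofeeva (2015).

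Here we give a direct proof. Berckmoes et al.\ (2013, section 2.1) turn to Stein's method because, in a plain Taylor expansion, the second derivative of the test function blows up as that function approaches an indicator. The point of this paper is that the sample does its own smoothing. Up to a negligible error, the sum of the observations is a clean sum plus an \emph{independent} sum of outliers. Integrating out the clean sum turns the indicator, asymptotically, into the normal distribution function, whose second derivative is smaller than $1/4$ in absolute value. Taylor's formula then handles all the outliers at once and gives the bound $L/4$. This suffices for $L \leq 3$. For $L \geq 3$ the claimed bound is at least $3/4$, and every standardized random variable is that close to normal.

The ingredients are classical. Separating rare large summands by Bernoulli variables is a device from the work of Kolmogorov and Le Cam on infinitely divisible approximation (see Le Cam 1965; G\"otze and Zaitsev 2018). Taylor expansion in the presence of a Gaussian component belongs to the method of Lindeberg (1922) and Bergstr\"om (1944). The bound for arbitrary standardized variables is known with a better constant, about $0.54$ (Bhattacharya and Ranga Rao 1976, section 12), and is routinely used to dispose of large error terms in Berry--Esseen estimates. Our contribution is to combine them into a short proof of the theorem.

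Section 2 fixes the notation. The whole proof is in sections 3 and 4, and nothing after them is needed for it. Section 5 shows by an example that the coefficient $1/4$ is within a factor $2.1$ of the best one. Section 6 relates the argument to the Lindeberg index and extends it to arbitrary triangular arrays. Section 7 poses an open question.

\section{Formal framework}

Throughout, $F$ is a cumulative distribution function with mean $0$ and variance $1$. Given $\mu \in \mathbb{R}$, $p_k \in [0,1]$, and $\sigma_k \geq 1$, the observations $X_1, X_2, \ldots$ are independent and satisfy
\begin{equation*}
\PP[X_k \leq x] = (1-p_k) F(x - \mu) + p_k F\left(\frac{x-\mu}{\sigma_k}\right).
\end{equation*}
We write
\begin{equation*}
\pi_n = \frac{1}{n}\sum_{k=1}^n p_k, \qquad L_n = \frac{1}{n}\sum_{k=1}^n p_k \sigma_k^2, \qquad s_n^2 = \sum_{k=1}^n \Var[X_k],
\end{equation*}
and $\tau_n = s_n/\sqrt{n}$, so that
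\begin{equation}\label{eq:tau}
\tau_n^2 = 1 + L_n - \pi_n \geq 1.
\end{equation}
With $\overline{X}_n = \frac{1}{n}\sum_{k=1}^n X_k$, the standardized sample mean
\begin{equation*}
W_n = \frac{n}{s_n}\left(\overline{X}_n - \mu\right)
\end{equation*}
has mean $0$ and variance $1$.

Let $\xi$ be a standard normal variable, $\Phi$ its distribution function, and
\begin{equation*}
K(\eta,\eta') = \sup_{x \in \mathbb{R}} \left|\PP[\eta \leq x] - \PP[\eta' \leq x]\right|
\end{equation*}
the Kolmogorov distance. It satisfies the triangle inequality and does not change when both variables are multiplied by the same positive number. The only limit theorem in our proof is the ordinary central limit theorem (Feller 1971, section VIII.4): if $Y_1, Y_2, \ldots$ are independent with distribution function $F$, then
\begin{equation}\label{eq:CLT}
\lim_{n \to \infty} K\left(\xi, \frac{1}{\sqrt{n}} \sum_{k=1}^n Y_k\right) = 0.
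\end{equation}

\section{Three estimates for the Kolmogorov distance}

The first estimate says that an independent centered perturbation costs at most one eighth of its variance.

\begin{lem}\label{lem:Taylor}
If $U$ and $R$ are independent and $\E[R] = 0$, then
\begin{equation*}
K(\xi, U + R) \leq K(\xi,U) + \tfrac{1}{8}\E[R^2].
\end{equation*}
\end{lem}

\begin{proof}
Conditioning on $R$ shows that $\PP[U + R \leq x]$ is within $K(\xi,U)$ of $\E[\Phi(x - R)]$. Since $|\Phi''| \leq (2\pi e)^{-1/2} < 1/4$, Taylor's formula gives
\begin{equation*}
\left|\Phi(x - R) - \Phi(x) + R\,\Phi'(x)\right| \leq \tfrac{1}{8} R^2.
\end{equation*}
Taking expectations, $\E[\Phi(x-R)]$ is within $\frac{1}{8}\E[R^2]$ of $\Phi(x)$.
\end{proof}

The second is Slutsky's lemma, which needs no independence.

\begin{lem}\label{lem:Slutsky}
For all random variables $T$ and $D$ and all $\epsilon > 0$,
\begin{equation*}
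K(\xi, T - D) \leq K(\xi,T) + \epsilon + \E[D^2]/\epsilon^2.
\end{equation*}
\end{lem}

\begin{proof}
Put $\delta = \PP[|D| > \epsilon] \leq \E[D^2]/\epsilon^2$. Then
\begin{equation*}
\PP[T \leq x - \epsilon] - \delta \leq \PP[T - D \leq x] \leq \PP[T \leq x + \epsilon] + \delta,
\end{equation*}
and $|\Phi(x \pm \epsilon) - \Phi(x)| \leq \epsilon$.
\end{proof}

The third follows from Cantelli's inequality, whose proof we include.

\begin{lem}\label{lem:Cantelli}
If $W$ has mean $0$ and variance $1$, then $K(\xi,W) \leq 3/4$.
\end{lem}

\begin{proof}
By right continuity, it is enough to bound $|\PP[W \leq x] - \Phi(x)|$ when $x$ is not an atom of $W$. Passing to $-W$ if necessary, we may take $x \geq 0$. Then $\PP[W \leq x] - \Phi(x) \leq 1/2$. The opposite difference is at most $\Phi(x) \leq \frac{1}{2} + \frac{2}{5}x < \frac{3}{4}$ if $x \leq 3/5$. If $x > 3/5$, it is at most
\begin{equation*}
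\PP[W > x] \leq \frac{\E[(1 + xW)^2]}{(1+x^2)^2} = \frac{1}{1+x^2} < \frac{3}{4}. \qedhere
\end{equation*}
\end{proof}

\section{Approximate normality of the sample mean}

\begin{thm}\label{thm:Main}
Assume that
\begin{enumerate}
\item $L_n \to L \in \left[0,\infty\right[$,
\item $\pi_n \to 0$.
\end{enumerate}
Then
\begin{equation}\label{eq:Main}
\limsup_{n \to \infty} K\left(\xi, \frac{n}{s_n}\left(\overline{X}_n - \mu\right)\right) \leq \frac{\min\{L,3\}}{4} \leq \frac{L}{1+L}.
\end{equation}
\end{thm}

\begin{proof}
Take mutually independent variables $B_k, Y_k, Z_k$, $k \geq 1$, where $B_k$ is Bernoulli with parameter $p_k$, and $Y_k$ and $Z_k$ have distribution function $F$. The statement concerns distributions only, so we may suppose that $X_k = \mu + (1 - B_k) Y_k + B_k \sigma_k Z_k$. Then
\begin{equation*}
\tau_n W_n
= \underbrace{\frac{1}{\sqrt{n}}\sum_{k=1}^n Y_k}_{U_n}
+ \underbrace{\frac{1}{\sqrt{n}}\sum_{k=1}^n B_k \sigma_k Z_k}_{R_n}
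- \underbrace{\frac{1}{\sqrt{n}}\sum_{k=1}^n B_k Y_k}_{D_n}.
\end{equation*}
Here $U_n$ and $R_n$ are independent, $\E[R_n] = 0$, $\E[R_n^2] = L_n$, and $\E[D_n^2] = \pi_n$. Moreover, $\tau_n \xi$ is distributed as $\xi$ plus an independent centered normal variable with variance $\tau_n^2 - 1$. Hence Lemma \ref{lem:Slutsky} and two applications of Lemma \ref{lem:Taylor} give, for $\epsilon > 0$,
\begin{equation}\label{eq:Key}
\begin{split}
K(\xi,W_n) &= K(\tau_n \xi, U_n + R_n - D_n)\\
&\leq K(\tau_n \xi, \xi) + K(\xi, U_n + R_n - D_n)\\
&\leq \frac{\tau_n^2 - 1}{8} + K(\xi,U_n) + \frac{\E[R_n^2]}{8} + \epsilon + \frac{\E[D_n^2]}{\epsilon^2}.
\end{split}
\end{equation}
By (\ref{eq:tau}) and (\ref{eq:CLT}), the last line tends to $L/4 + \epsilon$. Letting $\epsilon \downarrow 0$ and recalling Lemma \ref{lem:Cantelli}, we obtain the first inequality in (\ref{eq:Main}). The second holds because $L/(1+L)$ is at least $L/4$ for $L \leq 3$ and at least $3/4$ for $L \geq 3$.
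\end{proof}

\begin{rem}
Theorem \ref{thm:Main} contains Theorem 4.10 of Berckmoes and Molenberghs (2015), and its bound is strictly smaller unless $L = 0$ or $L = 3$. Their third hypothesis, $s_n^{-2}\max_{k \leq n} p_k \sigma_k^2 \to 0$, was not used. It is in any case a consequence of the first, since $s_n^2 \geq n$ and $p_n \sigma_n^2/n = L_n - \frac{n-1}{n} L_{n-1} \to 0$.
\end{rem}

\section{Example}\label{sec:Example}

The critical case of the example in Berckmoes and Molenberghs (2015, Theorem 5.1) is
\begin{equation*}
p_k = p k^{-a}, \qquad \sigma_k^2 = s^2 k^a, \qquad 0 < p < 1, \quad s > 1, \quad a \geq 1.
\end{equation*}
Theorem \ref{thm:Main} applies with $L = ps^2$. For $a > 1$ the limiting distance can be computed.

\begin{pro}\label{pro:Example}
If $a > 1$, then
\begin{equation*}
\lim_{n \to \infty} K(\xi,W_n) = \sup_{x \in \mathbb{R}} \left|\Phi\left(x\sqrt{1+L}\right) - \Phi(x)\right|.
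\end{equation*}
\end{pro}

\begin{proof}
As $\sum_k p_k < \infty$, almost surely only finitely many $B_k$ are nonzero. Thus $R_n - D_n \to 0$ almost surely, and $W_n$ converges weakly to $\xi/\sqrt{1+L}$. The limit law is continuous, so the distribution functions converge uniformly.
\end{proof}

Taking $x = 1$, we see that the limit is at least $\frac{1}{2}\Phi'(1) L + O(L^2)$ as $L \downarrow 0$, where $\frac{1}{2}\Phi'(1) = 0.1209\ldots$. So the bound $L/4$ cannot be replaced by $0.12\,L$.

\section{The Lindeberg index}

Let $\{\xi_{n,k}\}$, $1 \leq k \leq n$, be a standard triangular array (STA): the entries of each row are independent and centered, and their variances add up to $1$. Its Lindeberg index (Berckmoes et al.\ 2013) is
\begin{equation*}
\Lin(\{\xi_{n,k}\}) = \sup_{t > 0} \limsup_{n \to \infty} \ell_n(t), \qquad \ell_n(t) = \sum_{k=1}^n \E\left[\xi_{n,k}^2 ; |\xi_{n,k}| \geq t\right].
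\end{equation*}
The index played no part in the proof of Theorem \ref{thm:Main}. For comparison we recover its value for the contaminated sample, due to Berckmoes and Molenberghs (2015, Theorems 4.8 and 4.9). The proof is theirs, shortened by using one cutoff parameter instead of two.

\begin{pro}\label{pro:Lin}
Put $\Lambda = \limsup_n L_n/\tau_n^2$. Then
\begin{equation*}
\Lin\left(\{(X_k - \mu)/s_n\}\right) \leq \Lambda,
\end{equation*}
with equality if $(L_n)_n$ is bounded and $\liminf_n \sigma_n^2/n > 0$. Under the hypotheses of Theorem \ref{thm:Main}, $\Lambda = L/(1+L)$.
\end{pro}

\begin{proof}
With $g(y) = \int_{|x| \geq y} x^2\, dF(x)$, we have
\begin{equation*}
\ell_n(t) = \frac{1 - \pi_n}{\tau_n^2}\, g(t s_n) + \frac{1}{s_n^2}\sum_{k=1}^n p_k \sigma_k^2\, g\left(\frac{t s_n}{\sigma_k}\right).
\end{equation*}
The first term tends to $0$ and $g \leq 1$, which proves the inequality. Under the extra assumptions there are $M, c > 0$ with $L_k \leq M$ and $\sigma_k^2 \geq ck$ for all $k$. Let $0 < t < 1$. Then $\sum_{k \leq tn} p_k \sigma_k^2 \leq M t s_n^2$, while $(t s_n/\sigma_k)^2 \leq t(1+M)/c$ for $k > tn$. Therefore
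\begin{equation*}
\limsup_{n \to \infty} \ell_n(t) \geq (\Lambda - Mt)\, g\left(\sqrt{t(1+M)/c}\right),
\end{equation*}
and the right-hand side tends to $\Lambda$ as $t \downarrow 0$. The last assertion follows from (\ref{eq:tau}).
\end{proof}

Every STA can be viewed as a contaminated sample, by declaring its large values to be outliers. In this way section 4 also yields the approximate central limit theorem. Berckmoes et al.\ (2013, Theorem 2.7) proved the bound $\lambda$ below under Feller's condition $\max_k \E[\xi_{n,k}^2] \to 0$, which we do not assume. In place of (\ref{eq:CLT}) we use the following special case of Lyapunov's theorem: if the entries in row $n$ of an STA are bounded by $c_n$ in absolute value and $c_n \to 0$, then the Kolmogorov distance from the row sums to $\xi$ tends to $0$.

\begin{thm}\label{thm:ACLT}
Let $\{\xi_{n,k}\}$ be any STA and $\lambda$ its Lindeberg index. Then, with the convention $1/0 = \infty$,
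\begin{equation*}
\limsup_{n \to \infty} K\left(\xi, \sum_{k=1}^n \xi_{n,k}\right) \leq \frac{1}{4}\min\left\{\frac{\lambda}{1-\lambda}, 3\right\} \leq \lambda.
\end{equation*}
\end{thm}

\begin{proof}
The second inequality is clear on distinguishing $\lambda \leq 3/4$ from $\lambda \geq 3/4$. By Lemma \ref{lem:Cantelli}, it remains to prove the bound $\lambda/(4(1-\lambda))$ for $\lambda < 1$.

We first choose the level above which a value counts as an outlier. A diagonal argument gives $\delta_n \in \left]0,1\right[$ with $\delta_n \to 0$ and $\limsup_n \ell_n(\delta_n) \leq \lambda$. Since
\begin{equation*}
\int_0^\infty t^2 \sum_{k=1}^n \PP[|\xi_{n,k}| \geq t]\, \frac{dt}{t} = \frac{1}{2},
\end{equation*}
there is $t_n \in [\delta_n, \sqrt{\delta_n}]$ such that
\begin{equation*}
q_n := t_n^2 \sum_{k=1}^n \PP[|\xi_{n,k}| \geq t_n] \leq \frac{1}{\log(1/\delta_n)}.
\end{equation*}
Thus $t_n \to 0$, $q_n \to 0$, and $\limsup_n \ell_n(t_n) \leq \lambda$.

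Now fix $n$ and take mutually independent $B_k, Y_k, Z_k$, $1 \leq k \leq n$, as follows. The variable $B_k$ is Bernoulli with parameter $r_k = \PP[|\xi_{n,k}| \geq t_n]$. The variables $Y_k$ and $Z_k$ have the law of $\xi_{n,k}$ given $|\xi_{n,k}| < t_n$ and given $|\xi_{n,k}| \geq t_n$, respectively, and are $0$ if the condition has probability $0$. Put $m_k = \E[Y_k]$. Since $\xi_{n,k}$ is distributed as $(1-B_k)Y_k + B_k Z_k$, the row sum is distributed as $U_n + R_n - D_n$, where
\begin{gather*}
U_n = \sum_{k=1}^n (Y_k - m_k), \qquad D_n = \sum_{k=1}^n B_k (Y_k - m_k),\\
R_n = \sum_{k=1}^n \left((1-B_k) m_k + B_k Z_k\right).
\end{gather*}
Each of these sums has independent centered terms, and $U_n$ is independent of $R_n$. Because $\xi_{n,k}$ is centered,
\begin{equation*}
(1 - r_k) m_k^2 \leq t_n \left|\E[\xi_{n,k} ; |\xi_{n,k}| \geq t_n]\right| \leq t_n \sqrt{r_k \E[\xi_{n,k}^2]}.
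\end{equation*}
Summing over $k$ and using the Cauchy--Schwarz inequality gives the last step in
\begin{equation*}
\E[D_n^2] \leq q_n \leq \ell_n(t_n) \leq \E[R_n^2] = \ell_n(t_n) + \sum_{k=1}^n (1-r_k) m_k^2 \leq \ell_n(t_n) + \sqrt{q_n}.
\end{equation*}
Conditioning on all $B_k$ and $Z_k$, we find $\E[R_n D_n] = 0$ and $\E[U_n D_n] = \E[D_n^2]$. As the row sum has variance $1$, the standard deviation $u_n$ of $U_n$ satisfies
\begin{equation*}
u_n^2 = 1 - \E[R_n^2] + \E[D_n^2].
\end{equation*}
Hence $u_n \leq 1$ and $\liminf_n u_n^2 \geq 1 - \lambda > 0$. For large $n$ the terms of $U_n/u_n$ are bounded by $2t_n/u_n \to 0$, so $K(\xi, U_n/u_n) \to 0$.

The computation (\ref{eq:Key}) now applies to the row sum, with $1/u_n$ in place of $\tau_n$ and with $U_n$, $R_n$, $D_n$ divided by $u_n$. Both $u_n^{-2} - 1$ and $\E[R_n^2]/u_n^2$ have superior limit at most $\lambda/(1-\lambda)$, and $\E[D_n^2]/u_n^2 \to 0$. Letting $n \to \infty$ and then $\epsilon \downarrow 0$ gives the required bound.
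\end{proof}

\section{An open question}

What is the smallest $C$ such that $\limsup_n K(\xi,W_n) \leq C L$ whenever the hypotheses of Theorem \ref{thm:Main} hold? Proposition \ref{pro:Example}, together with the proof of Theorem \ref{thm:Main} without rounding $\sup|\Phi''|$ up to $1/4$, shows that
\begin{equation*}
\frac{1}{2\sqrt{2\pi e}} \leq C \leq \frac{1}{\sqrt{2\pi e}}.
\end{equation*}

\end{document}
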